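# Cold Start with Endogenous Market Thickness: Optimal Shadow Bidding with Few Updates

Claude

*Autonomous unpublished manuscript*

Advertising platforms subsidize new ads because early conversions keep advertisers in the market. Ye et al. (2023) represent this benefit by a fixed reward per conversion and deliver it through shadow bids. The value of retaining an ad, however, depends on which other ads are retained. We optimize long-run revenue itself, still using only shadow bids and treating the auction as a black box. With $K$ ads, $T$ users and $O(\log K\,(1/\epsilon+\log T))$ bid updates, our algorithm earns a $1-1/e-\epsilon$ fraction of the optimum over fully adaptive policies. The guarantee holds however few conversions each ad receives. The factor $1-1/e$ is optimal for efficient policies, and any policy that works from current marginal values needs $\Omega(\epsilon^{-1}\log K)$ updates. The analysis rests on one inequality: a random bid perturbation that shrinks with an ad's marginal value pays for the error caused by stale bids. As a consequence, a monotone submodular function can be maximized over a matroid to within $1-1/e-\epsilon$ in $O(\log^2K+\epsilon^{-1}\log K)$ adaptive rounds, improving the cubic dependence on $1/\epsilon$ in earlier work.

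*Key words:* Cold Start Problem, Market Thickness, Online Advertising, Submodular Maximization, Limited Adaptivity

## 1. Introduction

Ye et al. (2023) document that an ad's chance of staying on a platform rises with its early conversions and levels off near ten. They exploit this by adding a *shadow bid* to each new ad's bid. Their deployed system refreshes these bids hourly and leaves the auction essentially unchanged.

Their theory leaves three gaps. First, it optimizes a proxy in which each conversion below a target earns a fixed reward, set in practice to twice the ad's bid. A copy of an incumbent ad then gets the same subsidy as an ad that reaches an unserved audience. Second, the regret bound is informative only when conversions per ad are plentiful. Third, the algorithms need on the order of $T^{1/3}$ dual solves or $T$ bid updates.

This paper asks how much long-run revenue shadow bidding can secure, and how many updates that takes. The contributions are as follows.

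**A Model with Endogenous Market Thickness.** We let the retained ads compete in future auctions. The right reward for a conversion is the increase in the ad's retention probability times its expected surplus over its future competitors. Rewards proportional to bids can lose a factor of order $K$, however they are tuned (Proposition 2).

**An Algorithm with Few Updates.** Our algorithm averages past rewards and adds noise proportional to the current reward. Up to $\epsilon$ times the optimum, its payoff covers any competing policy's entire short-run revenue plus $1-1/e$ of its long-run gain (Theorem 1). It can also learn unknown ad qualities at an additive cost of order $\sqrt{KT\log(KT)}$ (Theorem 3).

**A Matching Lower Bound.** When $C\log K\log T\le R\le\min\{K^{1/16},\sqrt T\}$, the best ratio attainable from $R$ observations of marginal values is
$$1-\frac1e-\Theta\Big(\frac{\log K}{R}\Big).$$

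Section 2 reviews related work, and Section 3 gives the model. Section 4 presents the algorithm and the main theorems. Section 5 treats imperfect information and matroids, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature Review

This paper draws on three lines of work: retention on platforms, submodular allocation, and online learning.

Mladenov et al. (2020) and Ben-Porat and Torkan (2023) study content providers who leave without enough exposure. Rashid et al. (2025) examine empirically how cold start priors affect auction revenue. Our retention model follows the concave curve reported by Ye et al. (2023).

The factor $1-1/e$ is classical when decisions can be revised after every arrival. Kapralov et al. (2013) prove it for greedy allocation of i.i.d. items. Golovin and Krause (2011) and Asadpour and Nazerzadeh (2016) prove it with stochastic outcomes. The time-varying weights that protect the linear part of our objective come from Feldman (2021) and Harshaw et al. (2019).

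Balkanski and Singer (2018) began the study of submodular maximization with few adaptive rounds, and Esfandiari et al. (2021) treat stochastic outcomes under a cardinality constraint. Table 1 lists the best bounds known to us for richer constraints. The parallel algorithms there work offline with known constraints, whereas our allocations are irrevocable and our constraints are hidden inside the auction.

**Table 1. Guarantees and numbers of updates**

| Algorithm | Setting | Guarantee | Updates or rounds |
|---|---|---|---|
| Ye et al. (2023) | Online, separable proxy | Regret $\tilde O(T^{2/3})$ | $T^{1/3}$ or $T$ |
| Kapralov et al. (2013) | Online, submodular | $1-1/e$ | $T$ |
| Balkanski et al. (2019); Chekuri and Quanrud (2019); Ene et al. (2019) | Offline, matroid | $1-1/e-\epsilon$ | $\tilde O(\epsilon^{-3})$ |
| Ene et al. (2019) | Offline, explicit packing constraints | $1-1/e-\epsilon$ | $\tilde O(\epsilon^{-2})$ |
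| This paper | Online, black-box auction; includes matroids | $1-1/e-\epsilon$ | $\tilde O(\epsilon^{-1})$ |

Our algorithm follows a perturbed leader (Kalai and Vempala 2005), using the latest rewards as a prediction (Rakhlin and Sridharan 2013). Bounding a smoothed Hessian by its diagonal is an idea of Abernethy et al. (2014). Letting the regularizer depend on the other player's move resembles the area convexity of Sherman (2017). The new step is Lemma 2, which cancels the prediction error whenever rewards only decrease. Our lower bound combines a hidden optimum, as in Nemhauser and Wolsey (1978), with hidden layers, as in Balkanski and Singer (2018) and Li et al. (2020).

## 3. Background and Model

### 3.1. The Advertising System

There are $K\ge2$ ads, new or mature, and ad $j$ pays $b_j\ge0$ per conversion. During the cold start period, $T$ users arrive i.i.d. A user $\omega$ has a finite menu of outcomes
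$$Y_\omega\subset\{y\in\mathbb R_+^K:\|y\|_1\le1\}.$$
Under outcome $y$, the user converts on ad $j$ with probability $y_j$, and on no ad with the remaining probability.

Given total bids $w\in\mathbb R^K$, the auction picks an outcome maximizing $\langle w,y\rangle$, with a fixed rule for ties. Its expected value,
$$\Phi(w)=\mathbb E_\omega\max_{y\in Y_\omega}\langle w,y\rangle,$$
is convex, positively homogeneous and nondecreasing.

**Assumption 1 (Local Exchanges).** *The endpoints of every edge of $\operatorname{conv}(Y_\omega)$ differ in at most $\kappa$ coordinates.*

The single-slot auction of Ye et al. has $Y_\omega=\{0,c_1(\omega)e_1,\dots,c_K(\omega)e_K\}$, where $c_j$ is a conversion rate, so $\kappa=2$. Matroid constraints also give $\kappa=2$. Slates of at most $s$ ads with arbitrary externalities give $\kappa\le2s$.

### 3.2. The Cold Start Model

Let $V\in\mathbb Z_+^K$ count conversions. After the cold start period, ad $j$ stays independently with probability $\rho_j(V_j)$, where $\rho_j$ is nondecreasing and concave. Mature ads have $\rho_j\equiv1$. Write $S_V$ for the random set that stays.

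A retained set $S$ yields long-run revenue $f(S)$, where $f$ is monotone and submodular. The leading example is $H$ further first-price auctions:
$$f(S)=H\,\mathbb E_\omega\max_{j\in S}b_jc_j(\omega).\tag{1}$$
Define the *thickness gain* and the *cold start reward* by
$$G(V)=\mathbb Ef(S_V)-\mathbb Ef(S_0),\qquad \beta_j(V)=G(V+e_j)-G(V).$$
By independence,
$$\beta_j(V)=[\rho_j(V_j+1)-\rho_j(V_j)]\;\mathbb E[f(S_V\cup\{j\})-f(S_V\setminus\{j\})].$$
Under (1), the second factor is $H\,\mathbb E(b_jc_j-\max_{i\in S_V\setminus\{j\}}b_ic_i)^+$. Both factors are nonnegative and nonincreasing in $V$, so $\beta(V)$ is too. Our guarantees use no other property of $G$ beyond $G(0)=0$.

### 3.3. Policies and Benchmark

For a policy $\pi$ with final conversions $V^\pi$, let
$$\mathsf{Rev}(\pi)=\mathbb E\langle b,V^\pi\rangle,\qquad \mathsf{Gain}(\pi)=\mathbb EG(V^\pi),\qquad J(\pi)=\mathsf{Rev}(\pi)+\mathsf{Gain}(\pi).$$
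The benchmark is $\mathsf{OPT}=\sup_\pi J(\pi)$. It ranges over policies that know the whole model, see all users in advance, choose outcomes directly and react to every conversion.

An *$R$-update policy* splits the users into at most $R$ consecutive batches. Before each batch it sees past outcomes, past conversions and the current vector $\beta(V)$. It then fixes the batch's length and its possibly random bids. It has no other access to $f$, the retention curves or the user distribution.

**Lemma 1.** *Let $\bar V=\mathbb EV^\pi$ for any benchmark policy $\pi$. For all $w$ and $V$,*
$$\langle\bar V,w\rangle\le T\Phi(w),\qquad \langle\bar V,\beta(V)\rangle\ge\mathsf{Gain}(\pi)-G(V).$$

## 4. Cold Start Algorithm

### 4.1. Shadow Bidding for Thickness (SBT)

The algorithm runs $M$ warm-up batches of growing size and then $N$ main batches. Set
$$\sigma=2\kappa+1,\quad D=\lceil2e\sigma(1+\log K)\rceil,\quad M=\lceil2D\log T\rceil,\quad R=M+N,$$
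$$r=1-\frac1{2D},\qquad n=\Big\lfloor\frac{T-M}{N+2D}\Big\rfloor.$$
We assume $T\ge R+2D$, so that $n\ge1$. Batch $m$ has length, step size and weight
$$n_m=\lceil n\,r^{(M-m)^+}\rceil,\qquad \eta_m=\frac1{D+(m-M)^+},\qquad \gamma_m=\Big(1+\frac1N\Big)^{-\min\{N,\,R+1-m\}}.$$
The lengths sum to at most $(N+2D)n+M\le T$. Leftover users are added to the last batch. Note that $1/e\le\gamma_m\le1$.

> **Shadow Bidding for Thickness (SBT)**
>
> **Initialization:** $V_0=0$ and $\lambda_0=\beta_0=\beta(0)$.
>
> **For** $m=1,\dots,R$ **do**
>
> **Step 1:** For each user in the batch and each ad $j$, draw an independent standard logistic variable $\xi_j$. Add to $b_j$ the shadow bid
> $$(1-\eta_m)\lambda_{m-1,j}+\eta_m\,\beta_{m-1,j}\,(\gamma_m+\sigma\xi_j).$$
> **Step 2:** Observe the cumulative conversions $V_m$ and the reward vector $\beta_m=\beta(V_m)$.
>
> **Step 3:** Set $\lambda_m=(1-\eta_m)\lambda_{m-1}+\eta_m\gamma_m\beta_m$.

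The shadow bids do not depend on user features, and mature ads receive none. The algorithm solves no optimization problem.

Simply bidding $b+\beta(V)$ would fail. If $K$ identical ads each need one conversion, a whole batch can go to one of them, and only $R$ ads are retained.

### 4.2. Analysis of the Performance Guarantee

**Theorem 1.** *Under Assumption 1, for every benchmark policy $\pi$,*
$$J(\mathrm{SBT})\ \ge\ \mathsf{Rev}(\pi)+\Big(1-\frac1e\Big)\mathsf{Gain}(\pi)-\Big(\frac{4D+1}{N}+\frac RT\Big)\mathsf{OPT}.$$
*In particular, $R=O\big(\kappa\log K\,(1/\epsilon+\log T)\big)$ updates give $J(\mathrm{SBT})\ge(1-1/e-\epsilon)\mathsf{OPT}$, provided $T\ge2R/\epsilon$.*

The difficulty is that bids use the rewards at the start of a batch, while the batch can safely be credited only with the rewards at its end. These can differ arbitrarily.

Let $\circ$ denote the coordinatewise product. For $u\ge0$, define
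$$\Psi(z,u)=\mathbb E_\xi\,\Phi(z+\sigma u\circ\xi),$$
and let $g(z,u)$ be the auction's mean outcome under the bids $z+\sigma u\circ\xi$.

**Lemma 2 (Shrinking Noise).** *If $u'\ge0$ and $0\le d\le u-u'$, then*
$$\Psi(z-d,u')\le\Psi(z,u)-\langle g(z,u),d\rangle.$$

With the noise held fixed, convexity gives the opposite inequality. Lemma 2 says that shrinking the noise along with the bids reverses it, with no error term. This yields a general way to batch any rule whose scores only decrease.

**Proposition 1 (Batching Decreasing Scores).** *Let nonnegative vectors satisfy $w_0\ge u_0/e$ and, for $m=1,\dots,R$,*
$$0\le\tilde x_m-x_m\le u_{m-1}-u_m,\qquad x_m\ge u_m/e.$$
*Put $w_m=(1-\eta_m)w_{m-1}+\eta_mx_m$ and*
$$g_m=g\big((1-\eta_m)w_{m-1}+\eta_m\tilde x_m,\ \eta_mu_{m-1}\big).$$
*Then*
$$n\,\Phi\Big(\sum_{m>M}x_m\Big)\le\sum_{m=1}^Rn_m\langle g_m,x_m\rangle+\frac{2D}N\Phi(w_0).\tag{2}$$

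The statement is deterministic, so $x_m$ may depend on everything that happens in batch $m$. Theorem 1 follows by taking $x_m=b+\gamma_m\beta_m$.

### 4.3. Lower Bounds

**Theorem 2.** *There are constants $c,K_0>0$ with the following property. Let $K\ge K_0$, $\log K\le R\le K^{1/16}$ and $T\ge R^2$. For every $R$-update policy $\pi$, with any computational power, some single-slot instance satisfies*
$$J(\pi)\le\Big(1-\frac1e-\frac{c\log K}R\Big)\mathsf{OPT}.$$

For $\kappa=2$, $R\ge2M$ and $T\ge R^2$, the loss in Theorem 1 is $O(\log K/R)$. The two theorems therefore match up to a constant.

Theorem 2 uses a general submodular $f$. The next two limits hold even for the auction revenue (1).

**Proposition 2.** *Consider single-slot instances with $f$ given by (1).*

*(a) Unless NP = RP, no polynomial-time policy achieves a constant ratio above $1-1/e$, even with full information and unlimited updates.*

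*(b) On some instance, every optimal solution of the fluid program of Ye et al., with $\beta_j=\beta b_j$ and any common multiplier $\beta$ and target $\alpha$, earns at most $4\,\mathsf{OPT}/(K-2)$.*

## 5. Extensions

### 5.1. Imperfect Information and Learning

Let $\bar v=\max_j\{b_j+\beta_j(0)\}$. In parts (b) and (c) below, the menus contain *predicted* conversion vectors, which the auction uses for ranking. The benchmark knows the true rates.

**Theorem 3.** *The inequality of Theorem 1 holds with the following additional losses.*

*(a) The loss is $3\delta T$ if SBT uses running minima of nonnegative estimates $\hat\beta_m$ satisfying $\mathbb E\max_m\|\hat\beta_m-\beta(V_m)\|_\infty\le\delta$.*

*(b) The loss is $3\delta\bar vT$ if every predicted vector is within $\delta$ of the true one in $\ell_1$.*

*(c) Suppose the true vector is $\theta\circ y$ for unknown qualities $\theta\in[0,1]^K$. An optimistic version of SBT, with the same batches, loses at most $27\bar v\sqrt{KT\log(3KT^2)}$.*

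### 5.2. Submodular Maximization over a Matroid

**Corollary 1.** *Let $f$ be monotone and submodular on $K$ elements, with $f(\emptyset)=0$. For any matroid, a randomized polynomial-time algorithm finds an independent set whose expected value is at least $1-1/e-\epsilon$ times the optimum. It uses $O(\log^2K+\epsilon^{-1}\log K)$ rounds of queries to $f$.*

Theorem 2 does not apply to this setting, because an offline algorithm may query $f$ anywhere.

## 6. Discussion and Conclusion

Shadow bids suffice to optimize market thickness to the best factor attainable efficiently. The appropriate subsidy reflects what an ad adds to the future market, and it need not be refreshed often.

The results have limits. The constants are too large to justify an hourly schedule numerically, and we report no experiment. Retention must be concave, and the marginal rewards must be available or estimable. For the separable proxy with abundant conversions, the algorithms of Ye et al. approach ratio one, which Theorem 1 does not claim. Finally, we do not know whether the $\log K\log T$ warm-up updates are necessary.

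# Appendices

## Appendix A: Analysis of SBT

### A.1. Proof of Lemma 1

The vector $\bar V$ is the expected sum of the chosen outcomes. Each of them satisfies $\langle w,y\rangle\le\max_{y'\in Y_\omega}\langle w,y'\rangle$, which gives the first inequality.

Since $\beta$ is nonnegative and nonincreasing,
$$G(V^\pi)\le G(V+V^\pi)\le G(V)+\langle V^\pi,\beta(V)\rangle.$$
Taking expectations gives the second. □

### A.2. Proof of Lemma 2

It suffices to treat one user and then average. Let $\phi_0(w)=\max_{y\in Y_\omega}\langle w,y\rangle$. Let $\phi$ be its convolution with a smooth, compactly supported probability density. Then $\phi$ is convex, with bounded gradient and Hessian.

*Step 1: a Hessian bound.* The gradient of $\phi_0$ is constant on the interior of each vertex's normal cone. Across the wall belonging to an edge $[y,y']$, it jumps by $y-y'$, which is normal to that wall. Hence $\nabla^2\phi(w)$ is a nonnegative combination of the matrices $(y-y')(y-y')^\top$. Assumption 1 and Cauchy–Schwarz give
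$$a^\top\nabla^2\phi(w)\,a\le\kappa\sum_ja_j^2\,\partial_{jj}\phi(w)\qquad\text{for all }a.\tag{3}$$

*Step 2: an interpolation.* Write $\xi_j=\log\frac{1+U_j}{1-U_j}$, with the $U_j$ independent and uniform on $(-1,1)$. For $t\in[0,1]$, set
$$p(t)=z+\sigma u\circ\xi-t\,d\circ(\mathbf 1+U).$$
With all derivatives evaluated at $p(t)$, define
$$A(t)=\mathbb E\langle\nabla\phi,d\rangle,\qquad B(t)=\mathbb E\langle\nabla\phi,d\circ U\rangle,\qquad Q(t)=\sum_jd_j^2\,\mathbb E\,\partial_{jj}\phi.$$
Then $\frac{d}{dt}\mathbb E\phi(p(t))=-A(t)-B(t)$.

Integration by parts gives $\mathbb E[U_jh(U_j)]=\mathbb E[\frac{1-U_j^2}2h'(U_j)]$ for $h=\partial_j\phi$, viewed as a function of $U_j$. The boundary terms vanish because $h$ is bounded. Since $d_j\le u_j$,
$$\mathbb E[U_j\partial_j\phi]=\mathbb E\Big[\Big(\sigma u_j-td_j\frac{1-U_j^2}2\Big)\partial_{jj}\phi\Big]\ge2\kappa d_j\,\mathbb E\,\partial_{jj}\phi.$$
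Thus $B\ge2\kappa Q\ge0$. Cauchy–Schwarz for the form $\nabla^2\phi$, together with (3) and $|1+U_j|\le2$, gives
$$-A'(t)=\mathbb E\big[d^\top\nabla^2\phi\;(d\circ(\mathbf 1+U))\big]\le2\kappa Q(t)\le B(t).$$
So $A(t)\ge A(0)-\int_0^1B$ for every $t$, and
$$\mathbb E\phi(p(1))-\mathbb E\phi(p(0))=-\int_0^1(A+B)\le-A(0).\tag{4}$$

*Step 3: removing the convolution.* Let the support of the density shrink to zero. Then $\phi\to\phi_0$ uniformly.

If $d_j>0$, then $u_j>0$, so $\partial_j\phi_0$ exists at $p(0)$ almost surely. At such a point all maximizers share the same coordinate $y_j$, and $\partial_j\phi\to y_j$. By bounded convergence, (4) holds for $\phi_0$ with $A(0)$ replaced by $\langle g(z,u),d\rangle$.

*Step 4: comparing the noises.* We have $p(1)=z-d+\zeta$, where $\zeta_j=\sigma u_j\xi_j-d_jU_j$ is odd in $U_j$. Because $|U_j|\le|\xi_j|$,
$$|\zeta_j|\ge(\sigma u_j-d_j)|\xi_j|\ge\sigma u'_j|\xi_j|.$$
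Condition on all the $|U_j|$, so that the signs $s_j$ are independent and uniform. The map $a\mapsto\mathbb E_s\phi_0(z-d+s\circ a)$ is convex and even in each coordinate. It is therefore nondecreasing in each $|a_j|$. Hence $\mathbb E\phi_0(p(1))\ge\mathbb E\phi_0(z-d+\sigma u'\circ\xi)$, which completes the proof. □

### A.3. Proof of Proposition 1

Put $\eta_0=1/D$ and $\psi_m=\Psi(w_m,\eta_mu_m)$. Jensen's inequality gives $\psi_m\ge\Phi(w_m)$.

The $u_m$ are nonincreasing, and $w_m$ is a convex combination of $w_0,x_1,\dots,x_m$. So $w_m\ge u_m/e$. Also $\mathbb P(\xi_j>t)\le e^{-t}$, so $\mathbb E\max_j\xi_j^+\le1+\log K$. It follows that
$$\mathbb E\Phi(\sigma u_m\circ\xi)\le\sigma(1+\log K)\,e\,\Phi(w_m)\le\frac D2\Phi(w_m).\tag{5}$$
In particular, subadditivity of $\Phi$ gives $\psi_0\le2\Phi(w_0)$.

Let $z=(1-\eta_m)w_{m-1}+\eta_m\tilde x_m$. Lemma 2 with $d=\eta_m(\tilde x_m-x_m)$ gives
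$$\psi_m\le\Psi(z,\eta_mu_{m-1})-\eta_m\langle g_m,\tilde x_m-x_m\rangle.$$
The vector $g_m$ is a subgradient of $\Psi(\cdot,\eta_mu_{m-1})$ at $z$. Therefore
$$\psi_m\le\Psi\big((1-\eta_m)w_{m-1},\ \eta_mu_{m-1}\big)+\eta_m\langle g_m,x_m\rangle.\tag{6}$$

*Warm-up batches.* Here $\eta_m=\eta_{m-1}=1/D$. Split the noise using $\eta_m=(1-\eta_m)\eta_{m-1}+D^{-2}$. By subadditivity, homogeneity and (5), the first term of (6) is at most
$$\Big(1-\frac1D+\frac1{2D}\Big)\psi_{m-1}=r\psi_{m-1}.$$
Since $r^M\le1/T$,
$$D\psi_M\le\frac{2D}T\Phi(w_0)+\sum_{m\le M}r^{M-m}\langle g_m,x_m\rangle.$$

*Main batches.* Here $\eta_m=(1-\eta_m)\eta_{m-1}$. By homogeneity, (6) becomes
$$\psi_m/\eta_m\le\psi_{m-1}/\eta_{m-1}+\langle g_m,x_m\rangle.$$
Moreover $w_R/\eta_R=Dw_M+\sum_{m>M}x_m$, so $\psi_R/\eta_R\ge\Phi(\sum_{m>M}x_m)$.

Sum the inequalities and multiply by $n$. Using $n/T\le1/N$, $n_m\ge nr^{(M-m)^+}$ and $\langle g_m,x_m\rangle\ge0$ gives (2). □

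### A.4. Proof of Theorem 1

Apply Proposition 1 on each sample path with
$$w_0=b+\beta_0,\quad u_m=\beta_m,\quad \tilde x_m=b+\gamma_m\beta_{m-1},\quad x_m=b+\gamma_m\beta_m.$$
Its hypotheses hold because $\beta_m$ is nonincreasing and $1/e\le\gamma_m\le1$. We have $w_m=b+\lambda_m$, so $g_m$ is the conditional mean conversion vector of a user in batch $m$. Write
$$\Lambda=\frac1N\sum_{m>M}\gamma_mG(V_m)\ge0.$$

*The algorithm's side.* Suppose a user in batch $m$ arrives when the conversion vector is $V$. The conditional expected increase in $G$ is $\langle g_m,\beta(V)\rangle$. On every path, $\beta(V)\ge\beta_m$. Summing over the batch gives
$$\mathbb E[G(V_m)-G(V_{m-1})]\ge n_m\mathbb E\langle g_m,\beta_m\rangle.$$
Now $\gamma_{R+1}=1$, and $\gamma_{m+1}-\gamma_m$ equals $\gamma_m/N$ for $m>M$ and zero otherwise. Summation by parts yields
$$\mathbb E\sum_mn_m\langle g_m,x_m\rangle\le J(\mathrm{SBT})-\mathbb E\Lambda.\tag{7}$$

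*The benchmark's side.* Put $q=nN/T\le1$. We have $\frac1N\sum_{m>M}\gamma_m=1-\gamma_1$. By Lemma 1,
$$n\Phi\Big(\sum_{m>M}x_m\Big)\ge\frac nT\sum_{m>M}\langle\bar V,x_m\rangle\ge q\big[\mathsf{Rev}(\pi)+(1-\gamma_1)\mathsf{Gain}(\pi)\big]-\Lambda.\tag{8}$$

Serving the first user greedily earns $\Phi(w_0)$ in expectation, so $\Phi(w_0)\le\mathsf{OPT}$. Combining (2), (7) and (8) gives
$$J(\mathrm{SBT})\ge q\big[\mathsf{Rev}(\pi)+(1-\gamma_1)\mathsf{Gain}(\pi)\big]-\frac{2D}N\mathsf{OPT}.$$
The theorem follows from $q\ge1-2D/N-R/T$, $\gamma_1\le1/e+1/N$ and $J(\pi)\le\mathsf{OPT}$. □

## Appendix B: Lower Bounds

### B.1. Proof of Theorem 2

Set $k=R^2$, $L=\lfloor\frac12\log_2K\rfloor\le R$ and $p=L/(4k)$. For large $K$ we have $R\ge16$.

*A random instance.* Take $b=0$ and $\rho_j(v)=\min\{v,1\}$. A user is *responsive* with probability $k/T$ and then converts on whichever ad is shown. Other users never convert.

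Independently, each ad belongs to class $\ell\in\{1,\dots,L\}$ with probability $2^{-\ell}$, and is otherwise *durable*. A durable ad is *special* with probability $k^{-2}$. Class $\ell$ has an independent capacity $\tau_\ell$, geometric on $\{1,2,\dots\}$ with parameter $p$.

Let $s(S)$ count the special ads in $S$, capped at $k$. Let $a(S)$ count the other ads in $S$, with the count of class $\ell$ capped at $\tau_\ell$. Define
$$f(S)=1-\Big(1-\frac{s(S)}k\Big)\Big(1-\frac1k\Big)^{a(S)}.$$
Both factors are nonnegative, nonincreasing and supermodular, so their product is too. Thus $f$ is monotone and submodular.

The expected number of special ads is at least $\sqrt K/k^2\ge k^2$. By Chebyshev's inequality, there are at least $k$ of them with probability at least $1-4/k^2$. The number $k'$ of responsive users has mean $k$ and variance at most $k$. So on that event,
$$\mathsf{OPT}\ge\mathbb E\min\{k'/k,1\}\ge1-1/R.$$

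*Special ads stay hidden.* Consider the *null run*, in which special ads are treated as ordinary durable ads. Until a special ad converts, the two runs show the same marginal rewards. The null run is independent of which durable ads are special. The runs therefore differ with probability at most $k\cdot k^{-2}=1/k$.

Let $W$ count the responsive users in the null run who do not increase $a$. By Jensen's inequality, the policy's payoff, averaged over instances, is at most
$$\frac1k+1-\Big(1-\frac1k\Big)^{k-\mathbb EW}\le1-\frac1e+\frac2k-\frac{\mathbb EW}{4k}.\tag{9}$$

*Waste in one batch.* Call a class *full* once its capacity is reached, and *open* otherwise. Before each batch of the null run, reveal the classes of all converted ads. Also reveal the members and capacities of all full classes.

Given the policy's random seed, each possible history is a product event in the independent classes and capacities. So the unrevealed ads have independent classes, conditioned only on not being in a full class. The remaining capacities of open classes are independent and geometric with parameter $p$.

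Suppose some class is open, and let $\ell$ be the smallest. An unrevealed ad lies in class $\ell$ with probability at least $1/2$. Let $\tau$ be the remaining capacity of this class.

Condition on the batch's users and bids, and suppose $n'$ users are responsive. If they see at most $n'/2$ distinct unrevealed ads, the waste is at least $n'/2$. Otherwise, the number $X$ of these ads in class $\ell$ has mean at least $n'/4$ and is independent of $\tau$. The waste is then at least $(X-\tau)^+$. In both cases, the expected waste is at least $\mathbb E(n'/4-\tau)^+$.

Let $\nu$ be the batch length times $k/T$, which is the conditional mean of $n'$. For $\nu\ge8$, Jensen's inequality bounds the expected waste below by
$$\mathbb E(\nu/4-\tau)^+\ge\frac\nu8\big(1-e^{-p\nu/16}\big)\ge\frac1{256}\min\{\nu,p\nu^2\}.$$

*Total waste.* The values $\nu$ sum to $k$. Batches with $\nu<8$ contribute at most $8R\le k/2$. Among the rest, either those with $\nu>1/p$ or those with $\nu\le1/p$ contribute at least $k/4$. By Cauchy–Schwarz, on every path,
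$$\sum_{\nu\ge8}\min\{\nu,p\nu^2\}\ge\min\Big\{\frac k4,\frac{pk^2}{16R}\Big\}=\frac{Lk}{64R}.$$

Each responsive user fills a class with conditional probability at most $p$. So the expected number of full classes is at most $pk=L/4$. By Markov's inequality, some class stays open throughout with probability at least $3/4$. Hence $\mathbb EW=\Omega(Lk/R)$.

By (9), some instance with at least $k$ special ads has ratio at most $1-1/e-\Omega(L/R)+O(1/R)$. For large $K$, this proves the theorem. □

### B.2. Proof of Proposition 2

**(a)** For each $\epsilon>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $1-1/e+\epsilon$ fraction (Feige 1998).

Create one new ad per set and one mature ad, all with bid 1. Take $T=k$ and $\rho_j(v)=\min\{v,1\}$ for new ads. With probability $1-\epsilon/k$, a user converts on any ad. Otherwise the user is a uniformly random element and converts exactly on the sets containing it. With $H=k^2/\epsilon^2$, the gain is $k/\epsilon$ times the fraction covered by the retained sets.

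In the first case, $\mathsf{OPT}\ge(1-\epsilon)k/\epsilon$. In the second, every realized payoff is at most $(1-1/e+2\epsilon)k/\epsilon$. Payoffs never exceed $(1+\epsilon)k/\epsilon$. A policy with ratio $1-1/e+4\epsilon$ would thus exceed the second bound with constant probability in the first case. This would give NP = RP.

**(b)** Let $k=K-2$, and let all bids be 1. A user is *niche* with probability $1/k$ and *generic* otherwise. One mature ad and $k$ new copies of it convert surely on generic users and never on niche users. The last new ad converts surely on niche users and with probability $1/2$ on generic users. Take $\rho_j(v)=\min\{v/T,1\}$ for new ads, and $H=Tk^2$. The gain is then $k$ times the last ad's conversions.

The fluid program maximizes revenue plus $\beta\sum_j\min\{v_j,\alpha\}$, where $v_j$ is new ad $j$'s conversion rate per user. Suppose an optimal solution gives generic traffic to the last ad. Then that ad's rate is at most $\alpha$, or moving traffic to the mature ad would help. Every copy also has rate at least $\alpha$, or moving traffic to that copy would help. So the last ad's rate is at most $\alpha\le1/k$.

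Without generic traffic, its rate is also at most $1/k$. The solution therefore earns at most $2T$. Always showing the last ad earns at least $Tk/2$. □

## Appendix C: Proofs of the Extensions

### C.1. Proof of Theorem 3

We may assume $N\ge2D$, since otherwise the claimed bound is nonpositive.

**(a)** The running minima are nonincreasing, so Proposition 1 applies to them. Since $\beta(V_m)$ is also nonincreasing, their error is at most $\max_i\|\hat\beta_i-\beta(V_i)\|_\infty$.

We have $\|g_m\|_1\le1$ and $\|\bar V\|_1\le T$. So (7) and (8) each change by at most $\delta T$ in expectation. The initial term of (2) changes by at most $\delta$.

**(b)** Apply Proposition 1 to the predicted menus. The true and predicted mean outcomes differ by at most $\delta$ per user in $\ell_1$, and $\|x_m\|_\infty\le\bar v$. So (7) and (8) each change by at most $\delta\bar vT$. The initial term changes by at most $\delta\bar v$.

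**(c)** Let $E_{m,j}$ be the sum of ad $j$'s predicted conversions through batch $m$. Put $\iota=\log(3KT^2)$, $\bar\theta_0=\mathbf 1$ and
$$\bar\theta_{m,j}=\min\Big\{\bar\theta_{m-1,j},\ \frac{V_{m,j}}{E_{m,j}}+3\sqrt{\frac\iota{E_{m,j}}}\Big\},$$
with no change if $E_{m,j}=0$. The optimistic algorithm posts the random bids that define $g_m$ in Proposition 1, with
$$u_m=\bar\theta_m\circ(b+\beta_m),\qquad w_0=u_0,$$
$$x_m=\bar\theta_m\circ(b+\gamma_m\beta_m),\qquad \tilde x_m=\bar\theta_{m-1}\circ(b+\gamma_m\beta_{m-1}).$$
The hypotheses hold because $\bar\theta_m$ and $\beta_m$ are both nonincreasing.

Let $\bar E_{m,j}=\sum_{i\le m}n_ig_{i,j}$. We use two concentration bounds.

First, take a martingale with increments bounded by 1. By Freedman (1975), it reaches $\sqrt{2i\iota}+2\iota/3$ while its predictable variation is at most $i$ with probability at most $e^{-\iota}$. Apply this to $\pm(V_j-\theta_jE_j)$, whose predictable variation is at most $E_j$, for $i=1,\dots,T$.

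Second, $\exp((1-1/e)\bar E_j-E_j)$ is a nonnegative supermartingale. It therefore exceeds $e^\iota$ with probability at most $e^{-\iota}$.

So with probability at least $1-1/T$, for all $m$ and $j$,
$$|V_{m,j}-\theta_jE_{m,j}|\le3\sqrt{\iota E_{m,j}}\ \text{ if }E_{m,j}\ge\iota,\qquad E_{m,j}\ge\tfrac12\bar E_{m,j}-\iota.$$
On this event,
$$0\le\bar\theta_{m,j}-\theta_j\le\min\Big\{1,6\sqrt{\iota/E_{m,j}}\Big\}\le12\sqrt{\iota/\bar E_{m,j}}.$$
Since $\sum_j\bar E_{R,j}\le T$,
$$\sum_mn_m\langle g_m,\bar\theta_m-\theta\rangle\le24\sum_j\sqrt{\iota\bar E_{R,j}}\le24\sqrt{\iota KT}.$$

The true mean conversion vector is $\theta\circ g_m$. Thus (7) worsens by at most $24\bar v\sqrt{\iota KT}+\bar v$, where the last term covers the failure event.

Let $\bar Y$ be the benchmark's expected predicted conversions. Then $\bar V=\theta\circ\bar Y$ and $\langle\bar Y,w\rangle\le T\Phi(w)$. On the good event, $\langle\bar Y,x_m\rangle\ge\langle\bar V,b+\gamma_m\beta_m\rangle$. So the final bound in (8) worsens by at most $\bar v$ in expectation.

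The initial term of (2) is at most $\bar v$. Adding these losses proves the claim. □

### C.2. Proof of Corollary 1

Delete loops. Let $k$ be the rank, $f^*$ the optimum, and $F$ the multilinear extension of $f$. Then $0\le\partial_jF\le f^*$.

Randomized swap rounding turns any convex combination $z$ of independent sets into an independent set of expected value at least $F(z)$, without querying $f$ (Chekuri et al. 2010). In particular, $F(z)\le f^*$.

Create one user type with menu $\{\mathbf 1_I/k:I\text{ independent}\}$. Its edges are parallel to vectors $e_i$ or $e_i-e_j$, so $\kappa=2$. The auction is the matroid greedy algorithm. Take $b=0$, $\rho_j(v)=\min\{1,kv/T\}$ and $T=\lceil CK^3/\epsilon^2\rceil$, for a large constant $C$.

For any policy, let $\bar z$ be the average indicator vector of the chosen sets. Martingale orthogonality gives
$$\mathbb E\|kV/T-\bar z\|_1\le k\sqrt{K/T}\le\epsilon.$$
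So the policy's payoff is within $\epsilon f^*$ of $\mathbb EF(\bar z)$. In particular, $|\mathsf{OPT}-f^*|\le\epsilon f^*$.

Each $\beta_j(V)$ is a known factor, at most $k/T$, times the mean of a random marginal in $[0,f^*]$. One round with $O(k^2\epsilon^{-2}\log(KR))$ samples per element therefore supplies each update's estimates for Theorem 3(a), with $\delta=\epsilon f^*/T$.

Simulate SBT with $N=\lceil D/\epsilon\rceil$. This gives $\mathbb EF(\bar z)\ge(1-1/e-O(\epsilon))f^*$ in
$$O\big(\log K\,(\log T+1/\epsilon)\big)=O(\log^2K+\epsilon^{-1}\log K)$$
rounds. Rounding $\bar z$ and rescaling $\epsilon$ completes the proof. □
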